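# Exact Observation Horizon for Generic Inference of Cooperative Control in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ identical linear nodes of order $n\ge2$ under continuous-time state-feedback cooperative control. An observer records one trajectory, without noise, at times $0,\tau,\dots,T\tau$. The nodal dynamics, the feedback and the topology are all unknown. The bi-level method of Li, He and Dimarogonas needs $T\ge(N-1)n$, and this paper determines how far that requirement can be lowered. Let $T^*$ be the least horizon that determines the model up to its inherent scalar ambiguity, for every digraph with a spanning tree and almost all weights, nodal matrices and initial states. We prove that $T^*=\lfloor N/n\rfloor+1$ when $N\ge15n^2$, for every sampling period and every number of inputs. This value is correct to within one sample when $N\ge30n$, and $T^*$ has order $N/n+n/N$ for all $N\ge4$. The lower bound goes beyond parameter counting, through a construction of indistinguishable networks at $T=N/n$. The upper bound depends on the evolution between samples: the discrete-time version of the model with single-input nodes needs $T\ge N-1$.

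## I. Introduction

A networked dynamical system (NDS) under cooperative control is specified by its nodal dynamics, its feedback gain and its topology. Li, He and Dimarogonas [1] proposed to infer all three from samples of one unexcited trajectory. Their method first estimates the sampled closed-loop matrix, and then takes its logarithm and separates the factors.

### A. Motivations

A network that reaches consensus displays its topology only during a transient, so it matters how many samples are needed. The first level of [1] estimates an $Nn\times Nn$ matrix and needs about $Nn$ samples, even without noise. Yet the model has only about $N^2$ parameters when $N$ is large, and each sample contains $Nn$ numbers. This count suggests that about $N/n$ samples might suffice, so that nodes of higher order would need fewer samples.

There are reasons to doubt the count. A single-input node receives only one scalar signal from its neighbors, whatever its order. The matrix exponential is not injective. Moreover, a count cannot exclude a distant model with different nodes and a different graph. We show that the count nevertheless gives the answer for large networks, after a correction by one sample when $n$ divides $N$.

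### B. Related Works

For an unstructured linear system, Stanhope, Rubin and Swigon [2] characterized identifiability from one trajectory. Wang et al. [3] showed that one more sample than the state dimension suffices when the initial state is cyclic and the eigenvalues are real and distinct. For an NDS this again means $T=Nn$. Sontag's bound of $2r+1$ experiments for $r$ parameters [4] concerns generically chosen experiments, which consecutive uniform samples are not. The recent zero-one law of Boullé et al. [5] treats equations that are linear in the unknowns, a property that sampling destroys.

For networks, van Waarde, Tesi and Camlibel [6] study topology identification with known nodal dynamics and external inputs. Mauroy and Hendrickx [7] recover the Laplacian spectrum from few measured nodes. Yue et al. [8] give a Nyquist-type condition against aliasing, and Blevins [9] removes aliasing by prior linear restrictions. To our knowledge, the shortest horizon for the model of [1] was not known even in order of magnitude.

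Our proofs borrow two ideas. Deducing generic uniqueness from tangent spaces comes from the theory of secant varieties [10], [11]. Treating exponentials of algebraic functions as independent variables is a classical special case of Ax's theorem [12], and we include a direct proof of the case we need.

### C. Contributions

- We prove $T^*\ge\lfloor N/n\rfloor+1$. When $T=N/n$, a set of networks of positive measure can be imitated by networks with different nodal dynamics and positive weights.
- We prove the matching upper bound for $N\ge15n^2$, which improves the horizon of [1] by a factor of about $n^2$. Uniqueness is global and needs no condition on $\tau$. It holds for almost all parameters on every digraph with a spanning tree.
- We determine $T^*$ to within one sample for $N\ge30n$, and to within an absolute constant factor for all $N\ge4$.

These results concern exact data. They imply a Lipschitz error bound under noise, but we do not estimate its constant or give an efficient algorithm.

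Section II states the problem and the main theorem. Section III develops an algebraic description of the samples. Section IV proves the lower bounds, and Sections V and VI prove the upper bounds. Section VII concludes.

## II. Preliminaries

### A. Graph Basics and Notations

Node $i$ of a weighted digraph receives information from node $j$ when $a_{ij}>0$. The Laplacian $L$ has off-diagonal entries $-a_{ij}$ and satisfies $L\mathbf 1=0$. Put $r=N-1$ and $\mathbf 1^\perp=\{w\in\mathbb C^N:\mathbf 1^\top w=0\}$. A matrix has *simple spectrum* if its eigenvalues are distinct.

For real parameters, "almost every" refers to Lebesgue measure. On an irreducible complex variety, "generic" means on a nonempty Zariski open set. A lower bound on a rank that holds at one point therefore holds generically.

Let $H=\mathbb C^{T+1}\otimes\mathbb C^n$ and $\nu(z)=(1,z,\dots,z^T)^\top$. With brackets denoting divided differences, define
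$$\mathcal N(z_1,\dots,z_j)=\operatorname{span}\{\nu[z_1],\nu[z_1,z_2],\dots,\nu[z_1,\dots,z_j]\}.$$
Let $H_j(\zeta)=\mathcal N(\zeta,\dots,\zeta)\otimes\mathbb C^n$, with $\zeta$ repeated $j$ times. Hermite interpolation gives the following fact.

**(H)** For distinct $\zeta_1,\zeta_2,\dots$ and $j_1+j_2+\dots\le T+1$, the spaces $H_{j_1}(\zeta_1),H_{j_2}(\zeta_2),\dots$ are independent and have dimensions $nj_1,nj_2,\dots$.

### B. System Modeling

As in [1], the nodes obey
$$\dot x_i=Ax_i+BK\sum\nolimits_j a_{ij}(x_j-x_i),$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$. Throughout, $n\ge2$ and $1\le m\le n$. Only the product $F=BK$ enters the dynamics. With $X=[x_1,\dots,x_N]$,
$$\dot X=AX-FXL^\top,\qquad X(0)=X_0. \tag{1}$$

### C. Observation Modeling and Problem of Interest

Fix any $\tau>0$. The data matrix $Y\in\mathbb R^{n(T+1)\times N}$ stacks $X(0),X(\tau),\dots,X(T\tau)$.

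**Definition 1.** A *configuration* is a real tuple $\omega=(A,F,L,X_0)$ with $\operatorname{rank}F\le m$ and $L\mathbf 1=0$. It is *identifiable* at horizon $T$ if every configuration with the same data satisfies $A'=A$ and $L'\otimes F'=L\otimes F$. Let $T^*$ be the least $T$ such that, for every digraph on $N$ nodes with a directed spanning tree, almost every choice of $A,B,K,X_0$ and positive weights is identifiable.

Competing configurations may have any graph and weights of either sign. This only strengthens the upper bounds, and the lower bounds will use competitors with positive weights. After removing the scaling $(F,L)\mapsto(\alpha F,L/\alpha)$, the number of model parameters is
$$d=N(N-1)+n^2+m(2n-m)-1 .$$

**Theorem 1.** *For $N\ge4$, $n\ge2$, $1\le m\le n$ and $\tau>0$,*
$$\max\Big\{\Big\lfloor \frac Nn\Big\rfloor+1,\ \frac d{Nn}\Big\}\le T^*\le
\begin{cases}
\lfloor N/n\rfloor+1,& N\ge15n^2,\\
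\lfloor N/n\rfloor+2,& N\ge30n,\\
\lceil N/n+12n/N\rceil+8,& N\ge4.
\end{cases}$$

Since $d/(Nn)\ge\frac34(N/n+n/N)$, the order of $T^*$ is always $N/n+n/N$. A threshold of order $n^2$ is necessary for the exact formula: if $n$ divides $N+1$ and $N\le n^2/2$, then $d/(Nn)>\lfloor N/n\rfloor+1$.

## III. Modes of the Sampled Network

This section replaces the matrix exponential by free algebraic variables. We can then verify rank conditions at convenient points that no physical network attains.

### A. Modal Decomposition

Suppose that $L$ has simple spectrum $\lambda_0=0,\lambda_1,\dots,\lambda_r$, and let $L^\top w_i=\lambda_iw_i$. Then $w_1,\dots,w_r$ form a basis of $\mathbf 1^\perp$, and we normalize $\mathbf 1^\top w_0=1$. Put $M_i=A-\lambda_iF$, $E_i=e^{\tau M_i}$ and $\xi_i=X_0w_i$. The standard decomposition [13] of (1) gives
$$p_i:=Yw_i=(E_i^k\xi_i)_{k=0}^T,\qquad V:=Y\mathbf 1^\perp=\operatorname{span}(p_1,\dots,p_r). \tag{2}$$

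**Definition 2.** The pair $(A,F)$ is *admissible* if the following hold.

- **(A1)** $A$ and $e^{\tau A}$ have simple spectrum, and the diagonal entries of $F$ in an eigenbasis of $A$ are linearly independent over $\mathbb Q$.
- **(A2)** $\chi(s,\lambda)=\det(sI-A+\lambda F)$ is irreducible in $\mathbb C[s,\lambda]$.

**Lemma 1.** *Almost every $(A,B,K)$ gives an admissible pair. For such a pair, no eigenvector of any $A-\lambda F$ is an eigenvector of $F$.*

*Proof.* The spectra are simple for almost every $A$. For such an $A$, a nontrivial rational combination of the diagonal entries is a nonzero polynomial in $(B,K)$. There are countably many combinations, so (A1) holds almost everywhere.

Reducible ternary forms of degree $n$ constitute a Zariski closed set. For (A2) it therefore suffices to find one irreducible $\det(sI-yA+\lambda F)$. The upper shift $A$ and $F=e_ne_1^\top$ give $s^n+\lambda y^{n-1}$. Finally, a common eigenvector would give a linear factor of $\chi$. ∎

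### B. Freeing the Exponential

Fix an admissible pair.

**Definition 3.** A *mode* is a complex triple $\mathfrak m=(\lambda,E,\xi)$ such that $M=A-\lambda F$ has simple spectrum, $EM=ME$, and $\xi\in\mathbb C^n$. It is *physical* if $E=e^{\tau M}$. Its *history* is $p=(E^k\xi)_{k=0}^T\in H$.

Expanding $E$ in $I,M,\dots,M^{n-1}$ identifies the set $\mathcal M$ of modes with a Zariski open subset of $\mathbb C^{2n+1}$. The histories span $H$, because $E=\zeta I$ gives $p=\nu(\zeta)\otimes\xi$.

Let $s_a,v_a,P_a$ be the eigenvalues, eigenvectors and spectral projectors of $M$, and write $E=\sum_az_aP_a$. Set $\kappa_{ab}=(z_a-z_b)/(s_a-s_b)$ for $a\ne b$, and $\kappa_{aa}=\tau z_a$. For $\Delta\in\mathbb C^{n\times n}$, define
$$\gamma(\Delta)=\sum_{a,b}\kappa_{ab}\,\nu[z_a,z_b]\otimes P_b\Delta P_a\xi, \tag{3}$$
$$\mathcal O=\{(E^kx)_{k=0}^T:x\in\mathbb C^n\},\qquad \mathcal T=\mathcal O+\mathbb C\gamma(F).$$
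Expression (3) is symmetric in the eigenvalues, and its only denominators are their differences. Hence it is a regular function on $\mathcal M$.

For a physical mode, the Daleckii–Krein formula [14, Sec. 3.2] shows that $\gamma(\Delta)$ is the derivative of the history with respect to $M$ in the direction $\Delta$. Thus $\mathcal T$ consists of the first-order changes of $p$ caused by changing $\lambda$ and $\xi$.

**Lemma 2.** *Physical modes are Zariski dense in $\mathcal M$. Moreover, a property that holds for generic $(\xi_0,\mathfrak m_1,\dots,\mathfrak m_r)\in\mathbb C^n\times\mathcal M^r$ holds for the decomposition (2) of almost every real $(L,X_0)$ with $L\mathbf 1=0$.*

*Proof.* Near $\lambda=0$ the $s_a(\lambda)$ are analytic, and the numbers $-s_a'(0)$ are the diagonal entries in (A1). Hence $k\cdot s$ is nonconstant for every $k\in\mathbb Z^n\setminus\{0\}$.

First, the functions $e^{\tau k\cdot s}$ are linearly independent over the field $\mathbb K=\mathbb C(\lambda,s_1,\dots,s_n)$. Otherwise, normalize a shortest relation as $1+\sum_{k\ne0}g_ke^{\tau k\cdot s}=0$. Its derivative is a shorter relation, so $dg_k/g_k=-\tau\,d(k\cdot s)$ for each term present. On the compact Riemann surface of $\mathbb K$, the left side has only simple poles. The right side has a multiple pole, a contradiction.

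Now suppose that a polynomial vanishes on all physical modes. For fixed $\xi$, it is a polynomial in $z_1,\dots,z_n$ over $\mathbb K$ that vanishes at $z_a=e^{\tau s_a}$. It is therefore zero, which proves density.

Finally, a generic property holds wherever some nonzero polynomial does not vanish. By density, the restriction of that polynomial to physical modes is a nonzero holomorphic function of $(\xi_0,\lambda_1,\xi_1,\dots,\lambda_r,\xi_r)$ on a connected domain. Near any $(L,X_0)$ with simple spectrum, the map to these variables is a holomorphic submersion. The composite function is thus nonzero, and its real zeros form a null set. The same argument applies to the discriminants of the $M_i$. ∎

**Lemma 3.** *Let $V_0\subset H$ be a subspace. Suppose that the differential of the history map $\mathcal M\to H/V_0$ has rank greater than $q$ somewhere. Then a generic subspace of codimension $q$ containing $V_0$ is spanned by $V_0$ and histories.*

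*Proof.* The closure of the image is the cone over an irreducible projective variety $Z$ of dimension at least $q$, contained in no hyperplane. We use [15, Prop. 18.10]: a generic hyperplane section of such a variety of positive dimension spans the hyperplane, and it is irreducible if the variety has dimension at least two. Applying this $q$ times shows that a generic subspace of codimension $q$ is spanned by its intersection with $Z$.

The points of $Z$ that are not images of histories lie in a subvariety of smaller dimension. Images of histories are therefore dense in a generic intersection. ∎

## IV. Lower Bounds on the Horizon

### A. A Bound for Every Method

**Theorem 2.** *Suppose that $NnT<d$ or $nT\le N$. On the complete digraph, a set of configurations of positive measure is not identifiable, even among networks with positive weights.*

*Proof.* First, let $NnT<d$. Normalize $\operatorname{tr}F=1$. The data then define an analytic map from a manifold of dimension $d+Nn$ to a space of smaller dimension. Near a point of maximal rank with positive weights, the constant rank theorem gives fibers of positive dimension. This covers $nT<N$, and also $nT=N$ with $T=1$.

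Next, let $nT=N$ with $T\ge2$. We will replace $A$ by $A-\alpha F$ and compensate in $L$. Fix an admissible pair, and let $O_\alpha$ stack the matrices $e^{k\tau(A-\alpha F)}$ for $0\le k\le T$.

By (H), three modes with distinct scalar $E$ have independent spaces $\mathcal O$. By Lemma 2, some $O_{\alpha_1},O_{\alpha_2},O_{\alpha_3}$ therefore have independent ranges. A generic subspace $V$ of dimension $r$, and hence of codimension $n+1\ge3$, has two properties:

- $V\cap\operatorname{ran}O_0=0$.
- The spaces $V+\operatorname{ran}O_{\alpha_j}$, $j=1,2,3$, are hyperplanes with independent normals.

The history map has generic rank at least $2n>n+1$, since $(\xi,E\xi)$ fills an open subset of $\mathbb C^{2n}$. By Lemma 3, some subspace with these properties is spanned by $r$ histories. By Lemma 2, the space $V$ in (2) has them for almost every $(L,X_0)$.

Fix such an $L$ with positive weights, together with the restriction of $X_0$ to $\mathbf 1^\perp$. This fixes $V$ and leaves $\xi_0\in\mathbb R^n$ free. For a real basis matrix $G$ of $V$, define the entire function $g$ by
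$$g(\alpha)^\top\xi_0=\det[G,\ O_\alpha,\ O_0\xi_0].$$
Three independent linear forms on $H/V$ restrict to a space of dimension at least two on a hyperplane. Hence the values of $g$ do not lie on one line through the origin. It follows that $g(\alpha)$ and $g'(\alpha)$ are independent for all small $\alpha>0$.

Choose such an $\alpha$, and choose $\|\xi_0\|<1$ with $g(\alpha)^\top\xi_0=0\ne g'(\alpha)^\top\xi_0$. By the implicit function theorem, a small positive root $\alpha$ persists on an open set of $\xi_0$.

The matrix $[G,O_\alpha]$ has a bounded left inverse near $\alpha=0$. At each such root there are therefore real vectors $w\in\mathbf 1^\perp$ and $\xi'$ with
$$Y(w_0+w)=O_\alpha\xi',\qquad \|w\|=O(\alpha).$$
Set $A'=A-\alpha F$. Define $L'$ by $L'^\top=L^\top-\alpha I$ on $\mathbf 1^\perp$ and $L'^\top(w_0+w)=0$. Then $L'\mathbf 1=0$ and $L'=L+O(\alpha)$, so $L'$ has positive weights for small $\alpha$.

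The matrices $M_1,\dots,M_r$ are unchanged, and the new zero mode has history $O_\alpha\xi'$. Thus $(A',F,L',X_0)$ produces $Y$, although $A'\ne A$. Fubini's theorem completes the proof. ∎

For large $N$, the second part of Theorem 2 applies although the equations outnumber the unknowns. The surplus equations come from the nonzero modes, which cannot detect the shift of $A$.

### B. Bounds for Two Restricted Approaches

**Remark 1 (The bi-level method).** The first level of [1] fits a matrix $A_d$ to $x(k+1)=A_dx(k)$. Its constrained version also requires equal block row sums and $\|A_d-I\|<1$. If $T<(N-1)n$, some $w\ne0$ is orthogonal to $x(0),\dots,x(T-1)$ and to $\mathbf 1\otimes\mathbb R^n$. Then $A_d+uw^\top$ meets the same conditions for every small $u$.

**Remark 2 (Discrete time).** Suppose that $X_{k+1}=AX_k-BKX_kL^\top$. This recursion also describes the successive derivatives of (1) at one instant. If $mT<N-1$, some real nonzero $w\in\mathbf 1^\perp$ satisfies $KX_kw=0$ for all $k<T$. Then $L+uw^\top$ produces the same data as $L$.

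For example, take $150$ single-input nodes of order three. Remark 1 requires $T\ge447$ and Remark 2 requires $T\ge149$, whereas Theorem 1 gives $T^*=51$.

## V. Detect Changes of the Nodal Dynamics

We show that a first-order change of the line $A+\mathbb CF$ cannot be absorbed by moving the modes, even when one extra direction of $H$ is allowed. From now on, $N\ge4$ and one of the following conditions holds.

- **(T1)** There are integers $1\le c<n$ and $h$ with $nT\ge N+c$, $hc>3n+c-2$ and $N\ge5hn$.
- **(T2)** $T\ge N/n+12n/N+8$.

The three upper bounds of Theorem 1 correspond to $(c,h)=(1,3n)$, to $(c,h)=(n-1,6)$, and to (T2). Either condition implies $T\ge3$ and $\dim H\ge r+n+2$.

### A. Test Modes

Fix an admissible pair. Choose $\mu$ such that $A-\mu F$ has simple spectrum, and number its eigenvectors $v_1,\dots,v_n$. Let $J\subset\{1,\dots,n\}$ with $1\in J$ and $|J|\le T$, and put $S_J=\operatorname{span}(v_a:a\in J)$.

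A *test mode of type $(\mu,J)$* has $\lambda=\mu$ and $\xi\in S_J$. It is *proper* if the $z_a$ are distinct and nonzero and $P_a\xi\ne0$ for all $a\in J$. Every test mode has an associated space
$$\mathcal W=\bigoplus_{b=1}^n\mathcal N\big((z_a)_{a\in J},z_b\big)\otimes v_b .$$
This space has a basis that is polynomial in $z$, and it contains $\mathcal O$ and every $\gamma(\Delta)$. For $E=\zeta I$ it equals $H_{|J|+1}(\zeta)$.

**Lemma 4.** *For a proper test mode, $\dim\mathcal T=n+1$, and $\gamma(\Delta)\in\mathcal T$ if and only if $\Delta|_{S_J}\in\mathbb C\,F|_{S_J}$. If this restriction condition holds for sets $J\ni1$ that cover $\{1,\dots,n\}$, then $\Delta\in\mathbb CF$.*

*Proof.* For each $b$, the vectors $\nu(z_b)$ and $\nu[z_a,z_b]$, $a\in J$, are independent. The space $\mathcal O$ is spanned by the vectors $\nu(z_b)\otimes v_b$, and all $\kappa_{ab}$ are nonzero. By (3), $\gamma(\Delta)\in\mathcal O$ exactly when $\Delta|_{S_J}=0$.

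Lemma 1 gives $Fv_1\ne0$, which proves the first two assertions. It also forces the multiples of $F$ obtained from different sets $J$ to agree. ∎

### B. The Rigidity Theorem

**Theorem 3.** *Assume (T1) or (T2), and let $(A,F)$ be admissible. Generic modes $\mathfrak m_1,\dots,\mathfrak m_r$, with $V=\operatorname{span}(p_1,\dots,p_r)$, have the following property.*

**(R)** *If $\eta\in H$ and $\Delta_0,\Delta_1\in\mathbb C^{n\times n}$ satisfy*
$$\gamma_i(\Delta_0-\lambda_i\Delta_1)\in V+\mathcal T_i+\mathbb C\eta\qquad(1\le i\le r),$$
*then $\Delta_0,\Delta_1\in\mathbb CF$.*

*Proof.* We first reduce the claim to finding one example. Consider $r^+\ge r$ modes whose histories are independent and span $V^+\ne H$. Call them a *certificate* if, for every $\eta\notin V^+$ and every $(\Delta_0,\Delta_1)\notin(\mathbb CF)^2$, some $i\le r$ satisfies
$$\dim\big(V^++\mathcal T_i+\mathbb C\gamma_i(\Delta_0-\lambda_i\Delta_1)+\mathbb C\eta\big)=r^++n+2. \tag{4}$$
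This is the largest possible dimension, because $p_i\in V^+\cap\mathcal T_i$.

The first $r$ modes of a certificate satisfy (R). Indeed, the hypothesis of (R) bounds the left side of (4) by $r^++n+1$. If the given $\eta$ lies in $V^+$, the same bound holds with any vector outside $V^+$ in its place.

Failure of (4) for all $i\le r$ is a closed condition on the bundle with fiber
$$\mathbb P(H/V^+)\times\mathbb P\big((\mathbb C^{n\times n}/\mathbb CF)^2\big).$$
The fibers are projective, so certificates form a Zariski open subset of $\mathcal M^{r^+}$. The projection to $\mathcal M^r$ is open, and thus one certificate proves the theorem. Fix distinct $\mu_1,\mu_2,\mu_3$ for which $A-\mu_lF$ has simple spectrum.

*Case (T1).* For each $l\in\{1,2\}$ and $a\in\{2,\dots,n\}$, take a batch of $h$ test modes of type $(\mu_l,\{1,a\})$. There are $2(n-1)h\le r$ of them. Let $V_0$ be the span of their histories. A generic choice is proper and has two further properties:

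1. For each batch, its $h$ spaces $\mathcal W$ and the histories of all other test modes are independent.
2. The history map $\mathcal M\to H/V_0$ has rank $2n+1$ somewhere.

Each of these rank conditions can be checked at its own special choice. Start by giving the $j$-th mode of batch $(l,a)$ the values $E=\zeta_{lj}I$ and $\xi=v_a$, with distinct $\zeta_{lj}$. The resulting histories are independent and lie in $2h$ spaces $H_1(\zeta_{lj})$.

For property 1, give the selected batch $h$ new distinct scalar values of $E$. Its spaces $\mathcal W$ then have the form $H_3(\zeta)$. Fact (H) applies because $5h\le T+1$.

For property 2, write a variable history as $\sum_a\beta_a\nu(z_a)\otimes v_a(\lambda)$. Differentiate at $\beta_a=1$, $z_1=\zeta$ and $z_2=\dots=z_n=\tilde\zeta$, where $\zeta,\tilde\zeta$ are new distinct values. The partial derivatives are
$$\nu(z_a)\otimes v_a,\qquad \nu'(z_a)\otimes v_a,\qquad \nu(\zeta)\otimes v_1'+\nu(\tilde\zeta)\otimes\sum_{a\ge2}v_a' .$$
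Here $v_1'\notin\mathbb Cv_1$, since otherwise differentiating $Mv_1=s_1v_1$ would make $v_1$ an eigenvector of $F$. These $2n+1$ vectors are therefore independent. They lie in $H_2(\zeta)+H_2(\tilde\zeta)$, so by (H) they are also independent of the test histories.

Next, fix a generic choice of test modes and consider linear maps $\Pi:H/V_0\to U=\mathbb C^{n+c+1}$. Fix a batch with index set $J$, a nonzero $u\in U$, and a restriction $\Delta|_{S_J}\notin\mathbb C\,F|_{S_J}$. By Lemma 4 and property 1, the $h$ spaces $\mathcal T_i+\mathbb C\gamma_i(\Delta)$ of the batch have independent images of dimension $n+1$ in $H/V_0$.

Call $i$ *deficient* if $\Pi$ fails to map its space injectively into $U/\mathbb Cu$. This says that an $(n+c)\times(n+1)$ matrix loses rank, a condition of codimension $c$. The $h$ matrices are independent coordinates of $\Pi$. Hence the maps for which the whole batch is deficient have codimension $hc$.

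These conditions depend only on the classes of $u$ and $\Delta|_{S_J}$ in $\mathbb P^{n+c}\times\mathbb P^{2n-2}$. That product has dimension $3n+c-2<hc$. Consequently, for generic $\Pi$, no batch is entirely deficient for any $u$ and $\Delta$.

Finally, let $V^+\subset H$ be the kernel of a generic $\Pi$. Its codimension is $n+c+1\le2n$. By property 2 and Lemma 3, the test histories extend to a basis of $V^+$ consisting of $r^+=nT-c-1\ge r$ histories. List the test modes first.

If $(\Delta_0,\Delta_1)\notin(\mathbb CF)^2$, then $\Delta_0-\mu_l\Delta_1\notin\mathbb CF$ for some $l\in\{1,2\}$. Lemma 4 supplies a batch on which its restriction is not a multiple of that of $F$. A member of this batch that is not deficient for $u=\Pi\eta$ satisfies (4). We have a certificate.

*Case (T2).* Take $r^+=r$. Put
$$\ell=\lfloor r/3\rfloor\ge N/6,\qquad \rho=1+\lceil(n-1)/\ell\rceil\le2+6n/N.$$
Then (T2) gives
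$$n(T+1)\ge(2\rho+5)n+N. \tag{5}$$
Partition $\{2,\dots,n\}$ into at most $\ell$ nonempty sets of size at most $\rho-1$, and adjoin $1$ to each. For every resulting $J$ and every $l\in\{1,2,3\}$, take one test mode of type $(\mu_l,J)$. Add unrestricted modes to reach $r$ in total.

Generically, the test modes are proper and, for any two of them, the spaces $\mathcal W_i,\mathcal W_j$ and the other $r-2$ histories are independent. To check this, give modes $i$ and $j$ distinct scalar values of $E$. Give every other test mode of type $(\mu_l,J)$ the values $E=\zeta_lI$ and $\xi=v_a$ for some $a\in J\setminus\{1\}$, with three new distinct $\zeta_l$. Fact (H) applies with total multiplicity at most $2\rho+5$. By (5), the unrestricted histories can then be chosen successively outside the current span.

It follows that $(V+\mathcal W_i)\cap(V+\mathcal W_j)=V$. A vector $\eta\notin V$ thus lies in $V+\mathcal W_i$ for at most one test mode. Discard the value $\mu_l$ of that mode, if there is one. For one of the remaining values, $\Delta_0-\mu_l\Delta_1\notin\mathbb CF$. Lemma 4 gives a test mode at this value with $\gamma_i(\Delta_0-\mu_l\Delta_1)\notin\mathcal T_i$, and this mode satisfies (4). ∎

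## VI. Infer the Topology and the Nodal Dynamics

Let $\Omega$ be the manifold of configurations with $\operatorname{rank}F=m$ and $\operatorname{tr}F=1$. Its dimension is $D=d+Nn$. Let $\Phi:\omega\mapsto Y$ be the data map. We complexify tangent spaces and write $\bar{\mathcal T}_i=(\mathcal T_i+V)/V$.

### A. What the Tangent Space Reveals

Call $\omega\in\Omega$ *regular* if the following hold.

- **(C1)** $(A,F)$ is admissible, $L$ and all $E_i$ have simple spectrum, and each $\xi_i$ is cyclic for $E_i$.
- **(C2)** $\dim V=r$ and $\dim\mathcal T_i=n+1$ for all $i$. Also $\mathcal T_0\cap V=0$, and $\mathcal T_j\cap V=\mathbb Cp_j$ for $j\ge1$.
- **(C3)** $\bar{\mathcal T}_j\not\subset\bar{\mathcal T}_i$ whenever $j\ge1$, $i\ge0$ and $i\ne j$.
- **(C4)** Modes $1,\dots,r$ satisfy (R).

**Lemma 5.** *Under (T1) or (T2), almost every $\omega\in\Omega$ is regular.*

*Proof.* By Lemmas 1 and 2, it suffices to treat generic $(\xi_0,\mathfrak m_1,\dots,\mathfrak m_r)$. Condition (C1) is then clear, and (C4) is Theorem 3.

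The block of $\gamma(F)$ at time $0$ vanishes, so $\gamma(F)\in\mathcal O$ only if $\gamma(F)=0$. For $\lambda=0$ and invertible $E$, its next block $\sum_{a,b}\kappa_{ab}P_bFP_a\xi$ is nonzero for generic $\xi$, by (A1). This gives $\dim\mathcal T_i=n+1$ for all $i$.

Taking $\lambda=0$ and two distinct nonzero scalar values of $E$ gives, by (H), two spaces $\mathcal T$ whose sum has dimension $2n+2$. Hence, for any fixed space $\mathcal U$ of dimension $n+1$, a generic mode has $\dim(\mathcal U+\mathcal T)\ge n+3$. Otherwise every $\mathcal T$ would add at most one dimension to $\mathcal U$, forcing $2n+2\le n+3$.

Each further generic history increases the dimension of a proper subspace, and $\dim H\ge r+n+2$. Therefore $\dim V=r$, $\dim\bar{\mathcal T}_0=n+1$ and $\dim\bar{\mathcal T}_j=n$ for $j\ge1$, which is (C2). Starting instead from $\mathcal T_i+\mathcal T_j$ shows that $\dim(\bar{\mathcal T}_i+\bar{\mathcal T}_j)$ is at least $n+1$ for $i\ge1$, and at least $n+2$ for $i=0$. This is (C3). ∎

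**Lemma 6.** *At a regular configuration, $d\Phi$ is injective. Moreover, $Y$ and the image of $d\Phi$ determine the set of lines $\{\mathbb Cw_1,\dots,\mathbb Cw_r\}$.*

*Proof.* Differentiating (2) gives, with $\delta\lambda_0=0$,
$$\delta Y\,w_i+Y\delta w_i=(E_i^k\delta\xi_i)_k-\delta\lambda_i\gamma_i(F)+\gamma_i(\delta A-\lambda_i\delta F). \tag{6}$$
Every $\delta w_i$ lies in $\mathbf 1^\perp$, so $Y\delta w_i\in V$. Property (R) and $\operatorname{tr}\delta F=0$ now yield
$$\delta Y\,\mathbf 1^\perp\subset V+\mathbb C\eta\ \text{ for some }\eta
\quad\Longrightarrow\quad \delta F=0,\ \ \delta A\in\mathbb CF. \tag{7}$$

First, suppose that $\delta Y=0$. Then $\delta X_0=0$, $\delta F=0$ and $\delta A=\alpha F$. Both sides of (6) lie in $\mathcal T_i\cap V$. By (C2), the case $i=0$ gives $\alpha=0$ and $\delta w_0=0$. The other cases give $\delta\lambda_i=0$ and $\delta w_i\in\mathbb Cw_i$. Hence $\delta L=0$, which proves injectivity.

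Next, let $\phi$ be a nonzero linear form on $\mathbf 1^\perp$. Let $\mathcal K_\phi\subset H/V$ consist of the classes of those $\eta$ for which some $\delta Y$ in the image of $d\Phi$ satisfies
$$\delta Y\,w\equiv\phi(w)\eta\pmod V\qquad(w\in\mathbf 1^\perp).$$
This space depends only on $Y$ and that image. We have
$$\mathcal K_\phi=\bigcap_{i\ge1:\ \phi(w_i)\ne0}\bar{\mathcal T}_i .$$
The inclusion from left to right follows from (6) and (7). The converse follows by varying only the $\lambda_i$ and $\xi_i$.

By (C2) and (C3), $\dim\mathcal K_\phi=n$ exactly when $\phi$ is a multiple of a member of the basis dual to $w_1,\dots,w_r$. This determines the lines. ∎

### B. Global Uniqueness

**Theorem 4.** *Assume $N\ge4$ and (T1) or (T2). For every digraph with a directed spanning tree, almost every choice of $A,B,K,X_0$ and positive weights is identifiable, and $d\Phi$ is injective at the corresponding point of $\Omega$.*

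*Proof.* Steps 1–5 prove the assertion for almost every point of $\Omega$. Step 6 transfers it to a given graph.

*Step 1: A competitor belongs to an analytic family.* By Lemma 6, the regular points are covered by countably many open sets on which $\Phi$ is an analytic embedding.

After rescaling $(F,L)$, any other configuration lies in a null subset of $\Omega$ or in a semialgebraic set of dimension less than $D$. The latter set accounts for $\operatorname{tr}F=0$ or $\operatorname{rank}F<m$. There we normalize $\|F\|=1$, or take $L=0$ if $F=0$. The data of all these configurations have zero $D$-dimensional Hausdorff measure. Hence almost every $\omega$ shares its data with none of them.

Two embedded analytic $D$-manifolds either coincide near a common point or meet in a null set near it. By countability, almost every $\omega$ therefore has the following property. Any $\omega'$ with the same data is regular, and there is an analytic diffeomorphism $\psi$ between neighborhoods with
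$$\psi(\omega)=\omega',\qquad \Phi\circ\psi=\Phi.$$

Extend $\psi$ holomorphically, and let primes denote quantities at the image point. Almost all nearby real points are regular and have regular images. Any analytic identity proved at these points thus holds on a complex neighborhood of $\omega$.

*Step 2: Moving one mode.* An *elementary motion* of mode $i$ varies $\xi_i$ and moves $M_i$ along $A+\mathbb CF$. It fixes $F$, all $w_j$, and all other pairs $(M_j,\xi_j)$. For $i=0$, moving $M_0$ means replacing $A$ by $A-uF$ and each $\lambda_j$, $j\ge1$, by $\lambda_j-u$.

Along such motions, $\delta p_i$ takes every value in $\mathcal T_i$, and the range of $\delta Y$ lies in $\mathbb C\delta p_i$. Applying (7) at the image point gives $\delta F'=0$ and $\delta A'\in\mathbb CF'$. Thus $F'$ and the line $A'+\mathbb CF'$ stay fixed, and $\delta p_j'\in\mathcal T_j'$ for every $j$.

*Step 3: The eigenvectors agree.* The two points have the same $Y$, the same $V$ and the same image of $d\Phi$. By Lemma 6, we can relabel and rescale so that $w_i'=w_i$ for $i\ge1$. Write $w_0'=w_0+\sum_{j\ge1}b_jw_j$, so that
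$$p_0'=p_0+\sum_{j\ge1}b_jp_j .$$
Differentiate this identity modulo $V$. Motions of mode $0$ give $\bar{\mathcal T}_0\subset\bar{\mathcal T}_0'$, and equality follows from the dimensions. Motions of mode $j$ then give $b_j\bar{\mathcal T}_j\subset\bar{\mathcal T}_0$, so $b_j=0$ by (C3). Hence $w_i'=w_i$ and $p_i'=p_i$ for all $i\ge0$.

*Step 4: The sampled matrices agree.* Differentiating $p_i'=p_i$ gives $\mathcal T_i\subset\mathcal T_i'$. The $n$-dimensional spaces $\mathcal O_i$ and $\mathcal O_i'$ therefore lie in one space of dimension $n+1$. Consequently,
$$S=\{x:E_i'^{\,k}x=E_i^kx\text{ for }0\le k\le T\}$$
has dimension at least $n-1$, and it contains $\xi_i$.

If $E_i'\ne E_i$, then $S=\ker(E_i'-E_i)$ is a hyperplane. The equations for $k=1,2$ show that it is invariant under $E_i$. This contradicts the cyclicity of $\xi_i$, so $E_i'=E_i$.

*Step 5: The logarithms agree.* The matrix $M_i'$ commutes with $E_i$, which has simple spectrum. Hence
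$$\Theta:=\frac{\tau}{2\pi\sqrt{-1}}(M_i'-M_i)=\sum_ak_aP_a$$
with locally constant integers $k_a$. Apply the motion $M_i(u)=M_i-uF$. By Step 2, $M_i'(u)=M_i'-\tilde u(u)F'$ for a scalar function $\tilde u$. Since $\operatorname{tr}\Theta$ is constant and $\operatorname{tr}F=\operatorname{tr}F'=1$, we get $\tilde u=u$.

Thus $\Theta(u)$ is affine in $u$ and diagonalizable with constant eigenvalues. Its spectral projectors $Q_k(u)$ are polynomial in $u$, by Lagrange interpolation. The determinant $\det(sI-Q_k(u)M_i(u))$ equals a power of $s$ times
$$\prod_{a:\,k_a=k}\big(s-s_a(u)\big),$$
so each of these products is a polynomial in $(s,u)$. Together they multiply to $\chi(s,\lambda_i+u)$. By (A2), all $k_a$ equal one integer $k$.

Therefore $\Theta(u)=kI$ and $F'=F$. At the real base point,
$$A'-A-(\lambda_i'-\lambda_i)F=(2\pi\sqrt{-1}\,k/\tau)I .$$
The matrix $F$ is not scalar, by Lemma 1, so taking imaginary parts gives $k=0$. The case $i=0$ yields $A'=A$, and the other cases yield $\lambda_i'=\lambda_i$. With Step 3, this proves $L'=L$.

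*Step 6: Passing to a given graph.* For real invertible $C$ with $C\mathbf 1=\mathbf 1$, the substitution $(L,X_0)\mapsto(CLC^{-1},X_0C^\top)$ sends $Y$ to $YC^\top$. It preserves identifiability and injectivity of $d\Phi$. Any two real matrices with zero row sums and the same simple spectrum are related by such a $C$.

Call $L$ exceptional if the conclusion fails for a set of $(A,B,K,X_0)$ of positive measure. By Fubini's theorem, exceptional matrices form a null set. For simple spectrum, being exceptional depends only on the $r$ free coefficients of the characteristic polynomial. The map to these coefficients is a submersion there, so the exceptional coefficient vectors form a null subset of $\mathbb R^r$.

On the given digraph, put distinct positive weights on a spanning tree and zero weights elsewhere. After reordering the nodes, $L$ is triangular, and its nonzero eigenvalues are the tree weights. At this point the spectrum is simple, and the polynomial map from weights to coefficients has rank $r$. Both facts then hold for almost all weights. Hence almost all positive weights avoid the exceptional set. ∎

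Theorems 2 and 4 together prove Theorem 1. Even with $A$ and $F$ known, the complete digraph needs $T\ge(N-1)/n$ by parameter counting. For $N\ge15n^2$, not knowing the nodes and the feedback therefore costs at most one sample.

### C. Noise and Undirected Graphs

**Corollary 1.** *Let $\omega$ satisfy the conclusion of Theorem 4 and lie in a compact set $\mathcal C\subset\Omega$. There is a constant $c_\omega$, depending also on $\mathcal C$, $T$ and $\tau$, with the following property. For every noise matrix $\Upsilon$, any minimizer $\hat\omega\in\mathcal C$ of $\|\Phi(\hat\omega)-Y-\Upsilon\|_F$ satisfies $\|\hat\omega-\omega\|\le c_\omega\|\Upsilon\|_F$.*

*Proof.* The ratio $\|\Phi(\omega')-Y\|_F/\|\omega'-\omega\|$ is bounded below near $\omega$ by injectivity of $d\Phi$. It is bounded below on the rest of $\mathcal C$ by identifiability and compactness. A minimizer satisfies $\|\Phi(\hat\omega)-Y\|_F\le2\|\Upsilon\|_F$. ∎

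**Remark 3 (Undirected graphs).** Theorem 4 also holds for every connected undirected graph with almost all symmetric weights. Only the end of Step 6 changes. On a spanning tree with weights $a_1,\dots,a_r$, the $j$-th characteristic coefficient is, up to sign, a positive combination of all squarefree monomials of degree $j$, by Cauchy–Binet. The lexicographic leading monomials $a_1\cdots a_j$ are multiplicatively independent. Hence the coefficients are algebraically independent, and their Jacobian generically has rank $r$.

Prior knowledge of symmetry halves the number of weights but saves few samples. If $n(T+1)\le N-3$, then $\ker Y\cap\mathbf 1^\perp$ contains a real plane. A small rotation $C$ of this plane preserves the data and changes any symmetric $L$ with simple spectrum into a different matrix $CLC^\top$. The complete undirected graph therefore still needs $T\ge(N-2)/n-1$.

## VII. Conclusion

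For generic parameters and exact observations, the cooperative control of $N\ge15n^2$ nodes of order $n\ge2$ is determined by $\lfloor N/n\rfloor+2$ consecutive samples, at any sampling period. No smaller number works for all graphs with a spanning tree. The horizon of the bi-level method can thus be shortened by a factor of about $n^2$, and no further.

Three questions remain open: i) the exact value of $T^*$ for all $N<15n^2$, ii) the horizon for nongeneric nodes such as pure integrator chains, and iii) the tradeoff between the horizon and the noise constant of Corollary 1.
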